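\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\def\E{{\mathbb E}}
\def\V{{\mathbb V}}
\def\P{{\rm P}}
\def\obs{{\rm obs}}
\def\F{{\mathcal F}}
\def\Ps{{\mathcal P}_{\rm sep}}
\def\Pm{{\mathcal P}_{\rm mix}}

\begin{document}
\title{The Price of Exactness in ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) has a tolerance error that can be removed by debiasing. We determine how many simulations its removal must cost. Suppose that the density of a $d$-dimensional summary statistic has H\"older smoothness $\beta$ and is bounded below near the observed value, with known constants. We show that $M$ draws, any $k\ge2$ of which are exactly independent with the exact posterior distribution, can be produced with of order $M(Mk)^{d/(2\beta)}$ simulations with high probability. No adaptive algorithm does better, at any interior point of the model class. Pairwise independent exact draws therefore cost the same order as optimally tuned ABC, while fully independent ones are polynomially more expensive. The same formula gives the cost of total variation error $2^{-k}$. We also find the optimal cost when the model has smoothness $\gamma$ in a $q$-dimensional parameter. Smoothness in each argument separately helps only when $\gamma>q$, and never closes the gap. Under mixed smoothness the gap closes when $\gamma>q/2$ and remains polynomial when $\gamma<q/2$.

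\medskip\noindent{\bf Keywords.} Approximate Bayesian Computation, Bernoulli factory, Debiasing, Limited independence, Lower bounds, Perfect simulation
\end{abstract}

\section{Introduction}

Let $s_\obs\in\mathbb R^d$ be an observed summary statistic, $L(\theta):=p(s_\obs|\theta)$ its likelihood, and $\pi(\theta)\propto p(\theta)L(\theta)$ the posterior. Given draws $\theta_1,\dots,\theta_M$ from $\pi$, a posterior expectation $\E_\pi(\varphi)$ is estimated by
\begin{equation}\label{eq:avg}
\frac1M\sum_{i=1}^M\varphi(\theta_i).
\end{equation}
When the model can only be simulated, ABC \citep{Tavare,Beaumont} draws instead from
\begin{equation}\label{eq:abc}
\pi_\eps(\theta)\propto p(\theta)L_\eps(\theta),\qquad
L_\eps(\theta):=\int \eps^{-d}K\Big(\frac{s-s_\obs}{\eps}\Big)p(s|\theta)\,\dd s,
\end{equation}
where $K$ is a kernel and $\eps$ a tolerance. If $p(s|\theta)$ has smoothness $\beta$ in $s$, the bias is of order $\eps^\beta$ and each draw costs about $\eps^{-d}$ simulations. Matching the bias to the Monte Carlo error $M^{-1/2}$ gives a total cost of order
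\begin{equation}\label{eq:bench}
M^{1+d/(2\beta)};
\end{equation}
see \cite{Barber} for $\beta=2$.

\cite{TranKohn} removed the tolerance error for twice differentiable densities. They applied the randomisation of \cite{McLeish} and \cite{RheeGlynn} to kernel estimates of $L(\theta)$, and used the results as importance weights. These weights can be negative, and the method does not deliver posterior draws. With their tuning constants $\rho,\tau\in(0,1)$, the $M$ weights use of order $M^{(1+d/4)(1+c)}$ simulations, where $c=\log\tau/\log(1-\rho)>0$. Their work raises a basic question: is exact ABC intrinsically more expensive than approximate ABC?

We answer this question up to constant factors. Call a sampler \emph{$k$-exact} if any $k$ of its $M$ outputs are independent with distribution exactly $\pi$. We measure cost by a fixed quantile of the number of simulations, because the mean is necessarily infinite. For $2\le k\le M$ the optimal cost is of order
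\begin{equation}\label{eq:main}
n^*(M,k):=M(MD)^{d/(2\beta)},
\end{equation}
where $D=k$ if no smoothness in $\theta$ is assumed, and $D\in[1,k]$ is given by \eqref{eq:D} otherwise. Compared with \eqref{eq:bench}, the price of exactness is the factor $D^{d/(2\beta)}$.

The result has three consequences. First, for $k=2$ the unweighted average \eqref{eq:avg} is exactly unbiased and has variance exactly $\V_\pi(\varphi)/M$, at the cost \eqref{eq:bench} of ordinary ABC. Second, without smoothness in $\theta$, an exactly independent sample costs $M^{1+d/\beta}$. Third, smoothness in $\theta$ changes this exponent only beyond sharp thresholds.

The sampler runs ordinary ABC most of the time and corrects the whole batch on one rare event. The smooth part of the bias is handled by comparing two ABC batches, and the rough part by a family of $k$-wise independent signs. The lower bound uses the fact that the part of the output distribution produced early must fit under the posteriors of exponentially many nearby models at once.

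Unbiased kernel density estimation with a random sample size goes back to \cite{Rychlik}, and \cite{JacobThiery} showed that the sign of a debiased estimator cannot be controlled without further information. The Bernoulli factory literature relates the cost of one exact output to the smoothness of a function of finitely many unknown probabilities \citep{Keane,NacuPeres,Holtz,Koskela,Taylor}. We use a construction of that type as a subroutine. Our subject is the joint cost of many draws, for which we know of no earlier sharp bounds.

\section{Generating single draws}

\subsection{Models and samplers}

We take $s_\obs=0$, $\mathcal S=[-1,1]^d$ and $\Theta=[0,1]^q$. The prior is known, and its density is bounded above and away from zero. For $\beta>0$ and $l=\lceil\beta\rceil-1$, the norm $\|f\|_{C^\beta}$ is the largest of the supremum norms of the partial derivatives of order at most $l$ and the $(\beta-l)$-H\"older constants of those of order $l$. The norm $\|f\|_{C^0}$ is the supremum norm, with no continuity implied.

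Fix $\beta>0$, $\gamma\ge0$ and $A>1$. The \emph{separately smooth} class $\Ps(A)$ consists of the jointly measurable conditional densities such that, for all $s\in\mathcal S$ and $\theta\in\Theta$,
\[
p(s|\theta)\ge 1/A,\qquad \|p(\cdot|\theta)\|_{C^\beta(\mathcal S)}\le A,\qquad \|p(s|\cdot)\|_{C^\gamma(\Theta)}\le A.
\]
The case $\beta=2$, $\gamma=0$ is a quantitative version of the setting of \cite{TranKohn}. For $\gamma>0$, the \emph{mixed smooth} class $\Pm(A)$ consists of those members for which $s\mapsto p(s|\cdot)$ has $C^\beta$ norm at most $A$ as a map from $\mathcal S$ into $C^\gamma(\Theta)$. This also bounds the mixed derivatives in $s$ and $\theta$. We write $\mathcal P(A)$ for either class, and call a model \emph{interior} if it lies in $\mathcal P(A')$ for some $A'<A$.

A \emph{sampler} knows the class but not the model. At step $t$ it chooses $\vartheta_t\in\Theta$, using the past and its own random numbers, and receives a fresh simulation $s_t\sim p(\cdot|\vartheta_t)$. After an almost surely finite number $N$ of simulations it returns $\theta_{1:M}=(\theta_1,\dots,\theta_M)$. Only simulations are counted. The sampler is $k$-exact on a class if it is $k$-exact for every model in the class. It is \emph{$2^{-k}$-accurate} on the class if the law of $\theta_{1:M}$ is always within total variation distance $2^{-k}$ of the product measure $\pi^M$.

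Positive constants $c$ and $C$ may change from line to line. They depend on the class and the prior, and never on $M$ or $k$.

\subsection{ABC draws and debiased coins}

Fix a bounded kernel $K$ supported in $\mathcal S$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. For $\beta\le2$ the uniform kernel will do, and \eqref{eq:abc} is then ordinary rejection ABC. Define the \emph{bias function} $b:=\log(L/L_\eps)$, so that $\pi\propto e^b\pi_\eps$. All proofs are in the Appendix.

\begin{proposition}\label{pr:abc}
There is $\eps_0>0$ such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] $1/(2A)\le L_\eps\le 2A$ and $\|b\|_\infty\le C\eps^\beta$. Moreover, $\|b\|_{C^\gamma}\le C$ on $\Ps(A)$ and $\|b\|_{C^\gamma}\le C\eps^\beta$ on $\Pm(A)$.
\item[(ii)] A draw from $\pi_\eps$ can be generated with at most $C\eps^{-d}$ simulations on average.
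\end{enumerate}
\end{proposition}

For the rare corrections we need only polynomial bounds. Let $x$ be a real quantity that depends on the model and possibly on an input such as $\theta$. We call $x$ \emph{estimable} if, for every $u\in(0,1)$, some procedure returns $\widehat x$ with $\E|\widehat x-x|\le u$, using at most $C(M/u)^C$ simulations on average. We call a procedure \emph{tame} if its cost satisfies $\E(N^\alpha)\le CM^C$ for a constant $\alpha\in(0,1]$. These bounds are uniform over models and inputs. Their constants may depend on the number $\eta$ introduced in Section~\ref{sec:many}.

Kernel averages show that $L(\theta)$ is estimable, and so is $L_\eps(\theta)$ if $1/\eps\le CM^C$. A $CM^C$-Lipschitz function of at most $CM^C$ estimable quantities is estimable. By Monte Carlo integration, so is the prior mean of a bounded estimable function.

An \emph{$x$-coin} is a Bernoulli variable with mean $x$. The next result combines debiasing with the successive correction argument of \cite{Keane}.

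\begin{proposition}\label{pr:coin}
If $x$ is estimable and lies in $[a,1-a]$ for a known constant $a>0$, then a tame procedure generates an $x$-coin. Consequently, a distribution on $\Theta$ has a tame exact sampler if its density with respect to the prior is estimable and lies between two known positive constants.
\end{proposition}

\section{Exact ABC for many draws}\label{sec:many}

Fix $2\le k\le M$ and $\eta\in(0,1/2]$, and let $\eps\le\eps_0$ with $1/\eps\le CM^C$. We pass from $\pi_\eps$ to $\pi$ through an intermediate distribution $\mu$. Proposition~\ref{pr:coin} will be used only on an event of probability $O(\eta)$.

\subsection{Removing the smooth part of the bias}

Let $\F$ be a known class of functions on $\Theta$, totally bounded in the supremum norm, with
\begin{equation}\label{eq:c1}
M\|g\|_\infty^2\le\eta\quad\text{for all }g\in\F.
\end{equation}
Let $f\in\F$ depend on the model, with $f(\theta)$ estimable. It will be an approximation to $b$. Put
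\[
w:=e^f/\E_{\pi_\eps}(e^f),\qquad \mu:=w\,\pi_\eps .
\]
For two independent ABC batches $\theta_{1:M},\theta'_{1:M}\sim\pi_\eps^M$, define
\[
R:=\sup_{g\in\F}\Big|\sum_{i=1}^M\big(g(\theta_i)-g(\theta_i')\big)\Big|,\qquad
x(\theta_{1:M}):=\frac{\E(e^{-R-2\eta}\,|\,\theta_{1:M})}{\prod_{i=1}^M w(\theta_i)}.
\]
The statistic $R$ can be computed without knowing the model. If the first batch is accepted with probability $e^{-R-2\eta}$, the accepted output has the subprobability law $x\,\mu^M$.

\begin{proposition}\label{pr:cert}
The quantity $x(\theta_{1:M})$ is estimable, and $0\le x\le e^{-\eta}$.
\end{proposition}

The accepted output therefore fits under $\mu^M$. After a rejection we can sample the missing part $(1-x)\mu^M$, as in the acceptance--complement method of \cite{Kronmal}.

\subsection{Removing the rough part of the bias}

Suppose that
\begin{equation}\label{eq:c2}
\|b-f\|_\infty\le\delta/8,\qquad\text{where}\quad \delta:=\frac{\eta^2}{16\sqrt{Mk}}.
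\end{equation}
Then $|\dd\pi/\dd\mu-1|\le e^{\delta/4}-1\le\delta/2$. Hence
\[
\mu_t:=\mu+t\,\frac{\pi-\mu}{\delta},\qquad t=\pm1,
\]
are probability distributions whose densities with respect to $\mu$ lie in $[1/2,3/2]$. If $t$ is a random sign and $\theta\sim\mu_t$, then $\theta\sim\mu$ when $\E(t)=0$, and $\theta\sim\pi$ when $\E(t)=\delta$. Let $B_u$ be the law of $M$ independent signs with mean $u$.

\begin{proposition}\label{pr:signs}
There is a probability distribution $G$ on $\{-1,1\}^M$, depending only on $M$, $k$ and $\eta$, such that $(1-\eta)B_0+\eta G$ has the same $k$-dimensional marginals as $B_\delta$ and is within total variation distance $2^{-k}$ of $B_\delta$.
\end{proposition}

The proof uses the duality between limited independence and polynomials of low degree \citep{Bazzi}, combined with hypercontractivity as in \cite{ODZ}. On the component $B_0$ the signs need not be generated, since the resulting batch simply has law $\mu^M$. This leads to the following sampler.

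\begin{algorithm}\label{alg}
With probability $1-\eta$ start at Step 1. Otherwise start at Step 3.
\begin{enumerate}
\item Generate $\theta_{1:M},\theta'_{1:M}\sim\pi_\eps^M$. With probability $e^{-R-2\eta}$ return $\theta_{1:M}$. Otherwise go to Step 2.
\item Generate a new $\theta_{1:M}\sim\mu^M$ and a $(1-x(\theta_{1:M}))/2$-coin. Repeat until the coin equals one, and return the last batch.
\item Generate $t_{1:M}\sim G$, and return conditionally independent draws $\theta_i\sim\mu_{t_i}$.
\end{enumerate}
Step 1 uses Proposition~\ref{pr:abc}. Steps 2 and 3 use Proposition~\ref{pr:coin}.
\end{algorithm}

\subsection{The optimal cost}

We exclude the class $\Pm(A)$ with $\gamma=q/2$. In all other cases, define $n^*(M,k)$ by \eqref{eq:main} with
\begin{equation}\label{eq:D}
D:=\begin{cases}
k&\text{for $\Ps(A)$ with }0\le\gamma\le q,\\
\min\{k,\,M^{q/(2\gamma-q)}\}&\text{for $\Ps(A)$ with }\gamma>q,\\
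k^{1-2\gamma/q}&\text{for $\Pm(A)$ with }0<\gamma<q/2,\\
1&\text{for $\Pm(A)$ with }\gamma>q/2.
\end{cases}
\end{equation}

\begin{theorem}\label{th:upper}
Let $\eps^\beta=c\,\eta^2(MD)^{-1/2}$ for a sufficiently small constant $c$. Then $\F$ and $f$ can be chosen so that Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] It is both $k$-exact and $2^{-k}$-accurate on $\mathcal P(A)$.
\item[(ii)] For every model in $\mathcal P(A)$, with $C$ independent of $\eta$,
\[
\P\big(N>C\eta^{-1-2d/\beta}\,n^*(M,k)\big)\le5\eta .
\]
\item[(iii)] It is tame, so its cost has a polynomial tail.
\end{enumerate}
\end{enumerate}
\end{theorem}

The converse needs only one of the two properties in (i).

\begin{theorem}\label{th:lower}
Let $p_0$ be an interior model and let $\eta\in(0,1)$. There are $c>0$, $M_0$ and $k_0$, which may depend on $p_0$ and $\eta$, such that the following holds for all $M\ge M_0$ and $2\le k\le M$. Suppose that a sampler is $k$-exact on $\mathcal P(A)$, or that $k\ge k_0$ and it is $2^{-k}$-accurate on $\mathcal P(A)$. Then, when it is run on $p_0$,
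\[
\P\big(N\le c\,n^*(M,k)\big)\le\eta .
\]
\end{theorem}

The number of draws need not be fixed in advance, and the rare corrections do not affect the long-run exponent.

\begin{corollary}\label{cor}
For each $k\in\{2,3,\dots,\infty\}$, there is an algorithm that outputs an infinite sequence of $k$-wise independent draws from $\pi$, for every model in $\mathcal P(A)$. Almost surely, the total number of simulations used for the first $M$ draws is $O\big(n^*(M,\min\{k,M\})(\log M)^C\big)$.
\end{corollary}

\begin{remark}
Theorem~\ref{th:lower} with $k=k_0$ shows that \eqref{eq:bench} is optimal among all samplers with a small fixed total variation error. Thus $D^{d/(2\beta)}$ compares exact sampling with the best approximate method, and not only with ABC.
\end{remark}

\begin{remark}\label{rem}
Two features of the formulation cannot be avoided. A sampler whose first output has law exactly $\pi$ throughout $\mathcal P(A)$ has $\E(N)=\infty$ at every interior model. Also, no sampler has this property for all $A$ simultaneously, so some bound must be known. The signed weights of \cite{TranKohn} do not need such a bound.
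\end{remark}

\section{Examples}

\subsection{A Gaussian example}

Let $s\sim\mathcal N(\theta,1)$ and $s_\obs=0$, as in \cite{TranKohn}, but with a uniform prior on $[0,1]$. Take $\beta=2$. For large $A$ this model is interior to each class above, so Theorem~\ref{th:lower} applies to it.

The cost of $M$ independent exact draws then depends on the class for which the sampler is guaranteed. It is of order $M^{3/2}$ for $\Ps(A)$ with $\gamma\le1$, of order $M^{4/3}$ for $\Ps(A)$ with $\gamma=2$, and of order $M^{5/4}$ for $\Pm(A)$ with $\gamma=1$. Pairwise independent exact draws cost $M^{5/4}$ in every case. For comparison, the values $\rho=0.4$ and $\tau=0.2$ used by \cite{TranKohn} give an exponent of about $5.2$ for $M$ signed weights. That exponent decreases to $5/4$ as $\tau\to1$.

For $\Pm(A)$ with $\gamma=1$, Step 1 is explicit. The class $\F$ is a ball of Lipschitz functions, and the formula for the Wasserstein distance on the line gives
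\[
R=C\eps^2\sum_{i=1}^M|\theta_{(i)}-\theta'_{(i)}|
\]
in terms of order statistics. One runs rejection ABC twice with $\eps$ of order $M^{-1/4}$ and compares the sorted batches.

\subsection{Twice differentiable models}

Table~\ref{tab} gives the optimal exponents for $\beta=2$. With two or more parameters, bounded second derivatives in $\theta$ alone do not improve the exponent. If the mixed derivatives are also bounded, full independence costs only a constant factor for up to three parameters.

\begin{table}[h]
\centering
\begin{tabular}{ll|c}
\hline
Requirement&Class&Exponent of $M$\\
\hline
small fixed error&any&$1+d/4$\\
$2$-exact&any&$1+d/4$\\
$M$-exact&$\Ps$, $\gamma\le q$&$1+d/2$\\
$M$-exact&$\Ps$, $\gamma=2$, $q=1$&$1+d/3$\\
$M$-exact&$\Pm$, $\gamma=2$, $q\le3$&$1+d/4$\\
$M$-exact&$\Pm$, $\gamma=2$, $q\ge5$&$1+d/2-d/q$\\
\hline
\end{tabular}
\caption{Optimal simulation cost of $M$ posterior draws when $\beta=2$.}\label{tab}
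\end{table}

\section{Discussion}

Removing the systematic error from a posterior expectation changes the cost of ABC by only a constant factor. Higher orders of independence are what make exact ABC expensive. Their price depends on how much the unknown bias can vary with the parameter.

The results concern orders of magnitude. We have not optimised the constants or the arithmetic cost, and the rare corrections are far slower than Step 1. The error from using an insufficient summary is not addressed. The lower bound treats the simulator as a black box, so it does not cover methods that control its random inputs. The boundary case $\gamma=q/2$ for mixed smoothness remains open, as does the optimal dependence on $\eta$.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:abc}]
Taylor's theorem and the moment conditions give $\|L-L_\eps\|_\infty\le C\eps^\beta$, and hence the bounds on $L_\eps$. On $\Pm(A)$, the same argument for $C^\gamma$-valued maps gives $\|L-L_\eps\|_{C^\gamma}\le C\eps^\beta$. On either class, $\|L_\eps\|_{C^\gamma}\le A\int|K|$. Now write
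\[
b=(L-L_\eps)\int_0^1\big(L_\eps+t(L-L_\eps)\big)^{-1}\dd t .
\]
The integrand has bounded $C^\gamma$ norm, so (i) follows from the product rule.

For (ii) we use Theorem 1 of \cite{Huber}. It states that if $\kappa>1$ and $e_0\in(0,1)$ are known and $\kappa y\le1-e_0$, then a $\kappa y$-coin can be generated from at most $9.5\kappa/e_0$ independent $y$-coins on average.

Split $K$ into its positive and negative parts, and write $L_\eps=L^+-L^-$ accordingly. One simulation at $\theta$ yields an $\eps^dL^\pm(\theta)/\|K\|_\infty$-coin. With $c_*:=1/(2A\int|K|)$ we have $c_*L^\pm\le1/2$, so Huber's theorem gives $c_*L^\pm$-coins at mean cost $C\eps^{-d}$.

We subtract as in \cite{NacuPeres}. An equal mixture of a $(1-c_*L^+)$-coin and a $c_*L^-$-coin has mean $(1-c_*L_\eps)/2$. Doubling it with $e_0=c_*/(2A)$ and taking the complement gives a $c_*L_\eps(\theta)$-coin. Rejection sampling from the prior with this coin proves (ii).
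\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:coin}]
Put $r_j=a2^{-j}$. We construct variables $Y_j$ with $|Y_j|\le2^{-j}$ such that the remainders $x_j:=x-\sum_{i<j}\E(Y_i)$ satisfy $|x_j|\le r_j$ for $j\ge1$.

Let $Y_0$ be an estimate of $x$ with mean absolute error at most $r_1$, clipped to $[a,1-a]$. For $j\ge1$, take an estimate of $x$ with mean absolute error at most $r_{j+1}/2$. For each $i<j$, subtract the average of $\lceil16a^{-2}8^{j-i}\rceil$ independent copies of $Y_i$. Clip the result to $[-r_j,r_j]$ and call it $Y_j$. The subtracted terms have total variance at most
\[
\sum_{i<j}\frac{a^2\,4^{-i}}{16\cdot8^{j-i}}\le(r_{j+1}/2)^2 .
\]
Clipping cannot increase the distance to $x_j$. Hence $|x_{j+1}|\le\E|Y_j-x_j|\le r_{j+1}$, which completes the induction.

Let $I$ be independent of these variables, with $\P(I=j)=2^{-j}$ for $j\ge1$. Then $Y_0+2^IY_I$ lies in $[0,1]$ and has mean $x$. Comparing it with a uniform variable gives an $x$-coin.

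The mean cost $m_j$ of $Y_j$ satisfies $m_j\le C(M2^j)^C+C\sum_{i<j}8^{j-i}m_i$. So $m_j\le CM^C\kappa^j$ for a constant $\kappa$. If $\alpha\le1$ and $\kappa^\alpha<2$, then $\E(N^\alpha)\le m_0^\alpha+\sum_j2^{-j}m_j^\alpha\le CM^C$.

The last assertion follows by rejection sampling from the prior. Here and below, a procedure that makes at most $CM^C$ calls to tame procedures on average is itself tame, because $y\mapsto y^\alpha$ is subadditive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cert}]
Let $H:=e^{-R-2\eta}/\prod_iw(\theta_i)$, so that $x=\E(H|\theta_{1:M})$. Since $f\in\F$, we have $\sum_i\log w(\theta_i')-\sum_i\log w(\theta_i)\le R$. Therefore
\[
H\le e^{-2\eta}\prod_{i=1}^Mw(\theta_i')^{-1}.
\]
By Hoeffding's lemma,
\[
\E_{\pi_\eps}(w^{-1})=\E_{\pi_\eps}(e^f)\,\E_{\pi_\eps}(e^{-f})\le e^{\|f\|_\infty^2},\qquad
\E_{\pi_\eps}(w^{-2})\le e^{3\|f\|_\infty^2}.
\]
Now \eqref{eq:c1} gives $x\le e^{-\eta}$ and $\E(H^2|\theta_{1:M})\le1$.

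Replacing $H$ by $\min\{H,1/u\}$ changes its conditional mean by at most $u$. The truncated variable is a $1/u$-Lipschitz function of the estimable quantity $\sum_i\log w(\theta_i)$. Estimate this sum with mean absolute error $u^2$, and average over $\lceil u^{-2}\rceil$ independent batches $\theta'_{1:M}$. This estimates $x$ with mean absolute error at most $3u$, at polynomial cost.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:signs}]
Write $\nu(Q)$ for the integral of $Q$ with respect to a measure $\nu$. Put $\zeta:=\eta2^{-k}\le\eta/4$, and let $E$ be the set on which $\dd B_\delta/\dd B_0<e^{-\eta/2}$. We have
\[
\log\frac{\dd B_\delta}{\dd B_0}=\sum_i\log(1+\delta t_i)\ge\delta\sum_it_i-M\delta^2,
\]
and $M\delta^2\le\eta/4$. Hoeffding's inequality gives
\[
B_0(E)\le\exp\{-\eta^2/(32M\delta^2)\}=e^{-8k/\eta^2}.
\]

Let $Q\ge0$ be a polynomial of degree at most $k$ on $\{-1,1\}^M$. Theorem 9.22 of \cite{ODonnell} states that $B_0(Q^2)^{1/2}\le e^kB_0(|Q|)$ for every polynomial of degree at most $k$. By the Cauchy--Schwarz inequality,
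\[
B_0(Q1_E)\le e^{-3k/\eta^2}B_0(Q)\le\tfrac14\zeta B_0(Q).
\]
It follows that $B_\delta(Q)\ge e^{-\eta/2}(1-\zeta/4)B_0(Q)\ge B_0(Q)/4$, and so $B_0(Q1_E)\le\zeta B_\delta(Q)$.

Let $\nu$ be the pointwise maximum of the measures $(1-\eta)B_0$ and $(1-\zeta)B_\delta$. Outside $E$ the second is the larger, since $(1-\zeta)e^{-\eta/2}\ge1-\eta$. Hence
\[
\nu(Q)\le(1-\zeta)B_\delta(Q)+B_0(Q1_E)\le B_\delta(Q).
\]
Thus $B_\delta-\nu$ is nonnegative on every nonnegative polynomial of degree at most $k$. By Farkas' lemma, it agrees with some nonnegative measure $\nu'$ on all polynomials of degree at most $k$.

The measure $\nu+\nu'$ is therefore a probability distribution with the same $k$-dimensional marginals as $B_\delta$. It dominates $(1-\eta)B_0$, so it equals $(1-\eta)B_0+\eta G$ for a probability distribution $G$. It also dominates $(1-\zeta)B_\delta$, so it is within total variation distance $\zeta$ of $B_\delta$.
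\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose first that \eqref{eq:c1} and \eqref{eq:c2} hold, and that
\begin{equation}\label{eq:c3}
\E(R)\le\eta .
\end{equation}
The densities of $\mu$ and $\mu_{\pm1}$ with respect to the prior lie between positive constants. They are estimable because $1/\delta\le16M/\eta^2$. By Proposition~\ref{pr:cert}, $(1-x)/2$ is estimable and lies in $[(1-e^{-\eta})/2,1/2]$. So Proposition~\ref{pr:coin} implements Steps 2 and 3, and the mean number of repetitions in Step 2 is at most $C/\eta$. This proves (iii).

Given that the algorithm starts at Step 1, that step contributes $x\mu^M$ to the output law. Step 2 is reached with probability $\int(1-x)\,\dd\mu^M$ and samples from the normalisation of $(1-x)\mu^M$. Together the two steps produce $\mu^M$. The overall output therefore has the law obtained by drawing $t_{1:M}\sim(1-\eta)B_0+\eta G$ and then $\theta_i\sim\mu_{t_i}$ independently. Drawing the signs from $B_\delta$ instead would give $\pi^M$. So (i) follows from Proposition~\ref{pr:signs}.

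Step 3 is used with probability $\eta$, and Step 2 with probability at most $\E(R)+2\eta\le3\eta$. By Markov's inequality, Step 1 costs more than $CM\eps^{-d}/\eta$ with probability at most $\eta$. Substituting for $\eps$ proves (ii).

It remains to choose $\F$ and $f$. In every case below, the members of $\F$ are bounded by $\Delta=C\eps^\beta$. This gives \eqref{eq:c1} for small $c$, because $D\ge1$. Let $\mathcal H(u)$ be the logarithm of the $u$-covering number of $\F$ in the supremum norm. We use two standard facts \citep[Theorems 2.14.1 and 2.7.1]{vdVW}. The first is the entropy bound
\begin{equation}\label{eq:dudley}
\E(R)\le C\sqrt M\int_0^\Delta\sqrt{1+\mathcal H(u)}\,\dd u .
\end{equation}
The second is that a ball of radius $\kappa$ in $C^\gamma(\Theta)$, with $\gamma>0$, has $\mathcal H(u)\le C(\kappa/u)^{q/\gamma}$.

\emph{Case 1: $\Ps(A)$ with $D=k$.} Take $\F=\{0\}$ and $f=0$. Then $R=0$, and \eqref{eq:c2} follows from $\|b\|_\infty\le C\eps^\beta$.

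\emph{Case 2: $\Ps(A)$ with $\gamma>q$ and $D=M^{q/(2\gamma-q)}$.} Take $f=b$ and $\F=\{g:\|g\|_{C^\gamma}\le C,\ \|g\|_\infty\le\Delta\}$. Condition \eqref{eq:c2} is trivial. Since $MD=M^{2\gamma/(2\gamma-q)}$, \eqref{eq:dudley} gives
\[
\E(R)\le C\sqrt M\,\Delta^{1-q/(2\gamma)}\le C(c\eta^2)^{1-q/(2\gamma)}\le C\sqrt c\,\eta .
\]

\emph{Case 3: $\Pm(A)$ with $\gamma>q/2$.} Take $f=b$ and $\F=\{g:\|g\|_{C^\gamma}\le C\eps^\beta\}$. Again \eqref{eq:c2} is trivial, and $\E(R)\le C\sqrt M\eps^\beta=Cc\eta^2$.

\emph{Case 4: $\Pm(A)$ with $\gamma<q/2$.} Divide $\Theta$ into $\lceil k^{1/q}\rceil^q$ equal cubes. Let $\Pi$ be polynomial interpolation on each cube, of degree $\lceil\gamma\rceil-1$ in each variable, at a rescaled fixed grid. The operator $\Pi$ is linear, has norm at most $C$ for the supremum norm, and has rank at most $Ck$. It reproduces Taylor polynomials, so $\|g-\Pi g\|_\infty\le Cu_0\|g\|_{C^\gamma}$ with $u_0:=k^{-\gamma/q}$.

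Take $f=\Pi b$ and $\F=\{\Pi g:\|g\|_{C^\gamma}\le C\eps^\beta\}$. Each value of $f$ is a bounded linear combination of values of $b$, so it is estimable. Since $u_0\eps^\beta=c\eta^2/\sqrt{Mk}$, condition \eqref{eq:c2} holds for small $c$. For $u\ge u_0$ we have $\mathcal H(u\eps^\beta)\le Cu^{-q/\gamma}$. For $u<u_0$, refining a cover of radius $u_0\eps^\beta$ within the range of $\Pi$ gives $\mathcal H(u\eps^\beta)\le Ck(1+\log(u_0/u))$. Hence
\[
\E(R)\le C\sqrt M\eps^\beta\big(\sqrt k\,u_0+u_0^{1-q/(2\gamma)}\big)\le C\sqrt{MD}\,\eps^\beta=Cc\eta^2 .
\]
In all four cases \eqref{eq:c3} holds for a small $c$ that does not depend on $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The proof uses constants $T\ge1$, $J_0\ge1$ and $a\in(0,1)$, chosen in that order in Step 5. Put $J_1:=2^qJ_0$. For an integer $1\le r\le k/2$, let $J$ be the $q$th power of an integer with $J_0r\le J\le J_1r$. Within this proof, set
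\[
\lambda:=a\sqrt{r/M},\qquad \delta:=\frac{T}{M\lambda}=\frac{T}{a\sqrt{Mr}} .
\]
We take $M_0$ large enough that $\delta\le1/2$. The subscript $0$ refers to the model $p_0$.

\emph{Step 1: a family of nearby models.} We use a hypercube of perturbations, as in Assouad's method \citep[Chapter 2]{Tsybakov}. Divide $\Theta$ into $J$ equal cubes $I_j$. Inside each cube place two rescaled copies of a fixed nonnegative smooth bump, with disjoint supports. Let $g_j$ be a linear combination of them with prior mean zero and $\|g_j\|_\infty=1/A$. Then $\psi_j:=g_j/L_0$ satisfies $|\psi_j|\le1$ and $\E_{\pi_0}(\psi_j)=0$. There are constants $c_0,C_0>0$, independent of $J$, such that
\[
c_0\le v:=\sum_j\E_{\pi_0}(\psi_j^2)\le1,\qquad \pi_0(I_j)\le C_0/J .
\]

Fix a smooth function $\phi$ supported in $\mathcal S$ with $|\phi|\le1$, $\phi(0)=1$ and $\int\phi=0$. For $h\in(0,1]$ and $\sigma\in\{-1,1\}^J$, define
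\[
p_\sigma(s|\theta):=p_0(s|\theta)+\delta\,\phi(s/h)\sum_j\sigma_jg_j(\theta).
\]
This is a conditional density, and its posterior is $\pi_\sigma=(1+\delta\sum_j\sigma_j\psi_j)\pi_0$. We have $\|\phi(\cdot/h)\|_{C^\beta}\le Ch^{-\beta}$ and $\|\sum_j\sigma_jg_j\|_{C^\gamma}\le CJ^{\gamma/q}$. Since $p_0$ is interior, there is $c_1>0$ such that every $p_\sigma$ belongs to the class provided that
\begin{equation}\label{eq:member}
\delta\max\{h^{-\beta},J^{\gamma/q}\}\le c_1\ \text{ for }\Ps(A),\qquad
\delta h^{-\beta}J^{\gamma/q}\le c_1\ \text{ for }\Pm(A).
\end{equation}

\emph{Step 2: a simultaneous change of measure.} Fix an integer $n$ and put $m:=n(2h)^d$. Define
\[
\xi_{tj}:=\frac{g_j(\vartheta_t)\phi(s_t/h)}{p_0(s_t|\vartheta_t)},\qquad
Y_j:=\sum_{t\le N\wedge n}\xi_{tj},\qquad
V:=\sum_{t\le N\wedge n}\sum_j\xi_{tj}^2 .
\]
We have $|\xi_{tj}|\le1$, and for each $t$ at most one $\xi_{tj}$ is nonzero. Under $p_0$ the $\xi_{tj}$ are martingale differences in $t$, because $\int\phi=0$. The conditional mean of $\sum_j\xi_{tj}^2$ is at most $(2h)^d$. Hence $\sum_j\E_0(Y_j^2)=\E_0(V)\le m$.

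Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the likelihood ratio of the first $N\wedge n$ simulations satisfies
\[
\Lambda_\sigma:=\prod_{t\le N\wedge n}\Big(1+\delta\sum_j\sigma_j\xi_{tj}\Big)\ge e^{-W},\qquad
W:=\delta\sum_j|Y_j|+\delta^2V,
\]
for all $\sigma$ at once. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
\E_0(W)\le\delta\sqrt{Jm}+\delta^2m\le\frac Ta\sqrt{\frac{J_1m}{M}}+\frac{T^2m}{a^2M}.
\end{equation}

Now define the following functions of the output:
\[
X_j:=\sum_{i=1}^M\psi_j(\theta_i),\qquad F_\sigma:=\prod_{j=1}^J\big(1-\sigma_j\sin(\lambda X_j)\big).
\]
The $F_\sigma$ are nonnegative, and $2^{-J}\sum_\sigma F_\sigma=1$ identically. Therefore
\begin{align}
2^{-J}\sum_\sigma\E_\sigma(F_\sigma)
&\ge2^{-J}\sum_\sigma\E_0\big(1_{\{N\le n\}}\Lambda_\sigma F_\sigma\big)\notag\\
&\ge\E_0\big(1_{\{N\le n\}}e^{-W}\big)\ \ge\ \P_0(N\le n)-\E_0(W).\label{eq:key}
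\end{align}
The next two steps show that the left side is small.

\emph{Step 3: replacing the output by independent draws.} Let $\E_\sigma^*$ denote expectation when $\theta_{1:M}\sim\pi_\sigma^M$. Since $0\le F_\sigma\le2^J$, a $2^{-k}$-accurate sampler satisfies
\begin{equation}\label{eq:tv}
|\E_\sigma(F_\sigma)-\E^*_\sigma(F_\sigma)|\le2^{J-k}.
\end{equation}

For a $k$-exact sampler we use a Taylor argument familiar from work on limited independence \citep{Kane}. Expanding the sines writes $F_\sigma$ as a linear combination of the functions $\exp(\ii\lambda\sum_j\omega_jX_j)$, $\omega\in\{-1,0,1\}^J$. The absolute values of the coefficients sum to $2^J$.

Fix $\omega$, and let $S$ be $\sum_j\omega_jX_j$ minus its mean. This is a centred sum over $i$ of a function of $\theta_i$ bounded by one. Its moments up to order $2r\le k$ are the same under $\E_\sigma$ and $\E^*_\sigma$. Symmetrisation and Khintchine's inequality give $\E^*_\sigma(S^{2r})\le(4M)^r(2r)!/(2^rr!)$. The Taylor polynomial of $e^{\ii y}$ of degree $2r-1$ has error at most $y^{2r}/(2r)!$, so
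\[
|\E_\sigma(e^{\ii\lambda S})-\E^*_\sigma(e^{\ii\lambda S})|\le\frac{2(2\lambda^2M)^r}{r!}\le2(2ea^2)^r .
\]
If $2^{J_1+1}ea^2\le1$, it follows that
\begin{equation}\label{eq:fool}
|\E_\sigma(F_\sigma)-\E^*_\sigma(F_\sigma)|\le2(2^{J_1+1}ea^2)^r\le2^{J_1+2}ea^2 .
\end{equation}

\emph{Step 4: the expectation under independence.} Let $M_j$ be the number of draws in $I_j$. Under $\pi_\sigma^M$ these counts are multinomial with probabilities $\pi_0(I_j)$, whatever the value of $\sigma$. Write $\langle\cdot\rangle_j$ for expectation under $\pi_0(\cdot|I_j)$, and put
\[
v_j:=\langle\psi_j^2\rangle_j,\qquad z_j(u):=\big\langle(1+u\psi_j)e^{\ii\lambda\psi_j}\big\rangle_j,\quad|u|\le\delta .
\]
Given the counts, the $X_j$ are independent and $e^{\ii\lambda X_j}$ has mean $z_j(\sigma_j\delta)^{M_j}$. Averaging over each $\sigma_j$ gives
\[
2^{-J}\sum_\sigma\E^*_\sigma(F_\sigma)=\E\prod_j(1-y_j),\qquad
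y_j:=\tfrac12\operatorname{Im}\big(z_j(\delta)^{M_j}-z_j(-\delta)^{M_j}\big).
\]

Each $z_j$ is affine in $u$, and $|z_j(u)|\le1$. Since $\langle\psi_j\rangle_j=0$, we have
\[
|z_j'|\le\lambda,\qquad|z_j'-\ii\lambda v_j|\le\lambda^2,\qquad|z_j(u)-1|\le\lambda^2+\delta\lambda .
\]
Integrating the derivative of $z_j(u)^{M_j}$ over $[-\delta,\delta]$ yields $|y_j|\le\delta\lambda M_j$ and
\[
|y_j-\delta\lambda M_jv_j|\le\delta\lambda M_j\big\{\lambda+(M_j-1)(\lambda^2+\delta\lambda)\big\}.
\]
In particular, $\sum_j|y_j|\le T$.

The counts satisfy $\E\sum_jM_j(M_j-1)\le C_0M^2/J$. Also, $M^{-1}\sum_jM_jv_j$ has mean $v$ and variance at most $1/M$. Using $M\delta\lambda=T$, $M\lambda^2\le r$ and $\lambda\le a$, we obtain
\[
\E\Big|\sum_jy_j-Tv\Big|\le T\Big(a+\frac{C_0(1+T)}{J_0}+\frac1{\sqrt M}\Big).
\]
Finally, $0\le1-y_j\le e^{-y_j}$, and $e^{-y}$ is $e^T$-Lipschitz on $[-T,T]$. Hence
\begin{equation}\label{eq:iid}
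2^{-J}\sum_\sigma\E^*_\sigma(F_\sigma)\le e^{-c_0T}+Te^T\Big(a+\frac{C_0(1+T)}{J_0}+\frac1{\sqrt M}\Big).
\end{equation}

\emph{Step 5: choosing the parameters.} Choose $T$, then $J_0$, then $a$, and then $M_0$, so that the right sides of \eqref{eq:fool} and \eqref{eq:iid} are each at most $\eta/3$. Choose $k_0\ge2J_1$ with $2^{-k_0/2}\le\eta/3$. We shall take $r\le\max\{1,k/(2J_1)\}$. Then $r\le k/2$, and for $k\ge k_0$ the right side of \eqref{eq:tv} is also at most $\eta/3$.

By \eqref{eq:W}, there is $c_2>0$ such that $\E_0(W)\le\eta/3$ whenever $n\le c_2Mh^{-d}$. Subject to \eqref{eq:member}, inequality \eqref{eq:key} now gives
\begin{equation}\label{eq:end}
\P_0(N\le c_2Mh^{-d})\le\eta .
\end{equation}
Let $c_3\le1/(2J_1)$ be a small positive constant.

For $\Ps(A)$, take $r=\max\{1,\lfloor c_3D\rfloor\}$ and $h^\beta=\delta/c_1$. The remaining condition in \eqref{eq:member} follows from $r^{\gamma/q-1/2}\le c\sqrt M$ with a suitable constant $c$. If $\gamma\le q/2$ or $r=1$, this holds for large $M$. Otherwise it holds for small $c_3$, because $D\le M^{q/(2\gamma-q)}$ for every $\gamma>q/2$. Here $h^{-\beta}$ is a constant multiple of $\sqrt{Mr}$.

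For $\Pm(A)$, take $h^\beta=\delta J^{\gamma/q}/c_1$, so that $h^{-\beta}\ge c\sqrt M\,r^{1/2-\gamma/q}$. Choose $r=1$ if $\gamma>q/2$, and $r=\max\{1,\lfloor c_3k\rfloor\}$ if $\gamma<q/2$.

In every case $h^{-\beta}\ge c\sqrt{MD}$, so $h\le1$ after increasing $M_0$. Substituting in \eqref{eq:end} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Concatenate independent runs of Algorithm~\ref{alg}. Run $j\ge1$ produces $2^j$ draws, with order of exactness $\min\{k,2^j\}$ and $\eta=(j+1)^{-2}$. The resulting sequence is $k$-wise independent with marginal $\pi$. Every run ends almost surely. By the Borel--Cantelli lemma, all but finitely many runs satisfy the cost bound in Theorem~\ref{th:upper}(ii). The first $M$ draws use only runs with $2^j\le2M$. The result follows by summation, since $n^*(M,\min\{k,M\})$ increases with $M$ and changes by a bounded factor when $M$ is doubled.
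\end{proof}

\begin{proof}[Proof of Remark~\ref{rem}]
Take $J=1$ and $\delta=c_1h^\beta$, with $h$ small, in the family $p_\sigma$ above. If $\E_0(N)<\infty$, the Kullback--Leibler divergence between complete runs under $p_0$ and $p_\sigma$ is at most $\delta^2(2h)^d\E_0(N)$. By data processing and Pinsker's inequality applied to the first output, it is at least $c\delta^2$. Letting $h\to0$ gives a contradiction.

If a sampler were exact for all $A$, independent repetitions would give a $2$-exact sampler for all $A$ and any $M$. Condition \eqref{eq:member} would then be unnecessary. For a fixed $M\ge M_0$, letting $h\to0$ in \eqref{eq:end} would give $\P_0(N<\infty)\le\eta$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barber et~al.(2015)]{Barber}
Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electronic Journal of Statistics}, 9:80--105.

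\bibitem[Bazzi(2009)]{Bazzi}
Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing}, 38:2220--2272.

\bibitem[Beaumont et~al.(2002)]{Beaumont}
Beaumont, M., Zhang, W. and Balding, D. (2002). Approximate Bayesian computation in population genetics. \emph{Genetics}, 162:2025--2035.

\bibitem[Holtz et~al.(2011)]{Holtz}
Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. \emph{Constructive Approximation}, 33:331--363.

\bibitem[Huber(2016)]{Huber}
Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25:577--591. arXiv:1308.1562.

\bibitem[Jacob and Thiery(2015)]{JacobThiery}
Jacob, P. and Thiery, A. (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics}, 43:769--784.

\bibitem[Kane et~al.(2010)]{Kane}
Kane, D., Nelson, J. and Woodruff, D. (2010). On the exact space complexity of sketching and streaming small norms. In \emph{Proceedings of SODA 2010}.

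\bibitem[Keane and O'Brien(1994)]{Keane}
Keane, M. and O'Brien, G. (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219.

\bibitem[Koskela et~al.(2025)]{Koskela}
Koskela, J., Karvonen, T., {\L}atuszy\'nski, K. and Span\`o, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

\bibitem[Kronmal and Peterson(1981)]{Kronmal}
Kronmal, R. and Peterson, A. (1981). A variant of the acceptance-rejection method for computer generation of random variables. \emph{Journal of the American Statistical Association}, 76:446--451.

\bibitem[McLeish(2011)]{McLeish}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17:301--315.

\bibitem[Nacu and Peres(2005)]{NacuPeres}
Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15:93--115.

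\bibitem[O'Donnell(2014)]{ODonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[O'Donnell and Zhao(2018)]{ODZ}
O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. In \emph{Proceedings of APPROX/RANDOM 2018}.

\bibitem[Rhee and Glynn(2015)]{RheeGlynn}
Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043.

\bibitem[Rychlik(1995)]{Rychlik}
Rychlik, T. (1995). A class of unbiased kernel estimates of a probability density function. \emph{Applicationes Mathematicae}, 22:485--497.

\bibitem[Tavar\'e et~al.(1997)]{Tavare}
Tavar\'e, S., Balding, D., Griffiths, R. and Donnelly, P. (1997). Inferring coalescence times from DNA sequence data. \emph{Genetics}, 145:505--518.

\bibitem[Taylor(2026)]{Taylor}
Taylor, J. (2026). Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964.

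\bibitem[Tran and Kohn(2015)]{TranKohn}
Tran, M.-N. and Kohn, R. (2015). Exact ABC using importance sampling. arXiv:1509.08076.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW}
van~der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}
\end{document}
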